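# An efficiency threshold for estimating high dimensional banded Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bandwidth selectors for a banded covariance matrix are usually judged against an oracle that bands the sample covariance matrix at the true bandwidth $k$. The entries this oracle discards have mean zero and are correlated with the entries it keeps. We ask how much information they carry, and whether it can be recovered when the dimension $p$ exceeds the sample size $n$. For Gaussian data, we first show that the oracle's Frobenius risk can exceed the Cramér–Rao bound by a factor of order $k$, and by no more. We then consider matrices whose condition number is at most $\kappa$ and whose largest eigenvalue is at most a fixed large multiple of the average variance. If $k^2\log(e\kappa)=o(n)$, an explicit unbiased estimator attains the bound asymptotically and uniformly, with no restriction on $p$. When $p\ge n$, a tuned version does so without knowing $k$ or $\kappa$. For $3\le k\le n$, $p\ge 8n$ and $\kappa\ge n^6$, the condition is also necessary, even for biased estimators. In that range, the smallest worst-case ratio of risk to the bound is of order $1+\min(k^2\log\kappa/n,\ k)$.

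*Key words and phrases:* Banding, Condition number, Control variates, Cramér–Rao bound, Large covariance matrix, Martingale decomposition.

## 1. Introduction

The inefficiency of sample covariances in moving average models has been known since Whittle (1953); see also Porat (1987). Sample covariances at long lags estimate zero, yet they are informative about the errors at short lags. In multivariate analysis, Anderson (1973) obtained efficient estimators of linearly structured covariance matrices by generalized least squares. For prescribed zeros, Kauermann (1996) introduced an efficient dual likelihood estimator, and Chaudhuri et al. (2007) gave an algorithm for the likelihood equations. The efficiency theory of these methods is for fixed dimension, and the last two require a nonsingular sample covariance matrix.

The high dimensional theory has concentrated on rates and on tuning. Bickel and Levina (2008) analyzed banding, Cai et al. (2010) found minimax rates, and Bien et al. (2016) developed adaptive convex banding. Rothman et al. (2010) banded the Cholesky factor and showed that this does not give the constrained maximum likelihood estimator. Li and Zou (2016) proved, under decay conditions, that tuning by Stein's unbiased risk estimate (SURE) matches the best banding estimator. Li, Xue and Zou (2018) proved that SURE finds the true bandwidth when the signal is strong enough. They also constructed a test that the off-band covariances vanish.

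The two parts of that last paper suggest a question. Under its null hypothesis, the entries that SURE discards are observable variables with known mean zero. For example, if $\sigma_{13}=0$, the sample covariances $\tilde\sigma_{13}$ and $\tilde\sigma_{23}$ of $n$ centered Gaussian observations have covariance $\sigma_{12}\sigma_{33}/n$. Hence $\tilde\sigma_{13}$ is a control variate for $\tilde\sigma_{23}$. A narrow band leaves nearly $p^2/2$ such control variates, and their best coefficients depend on $\Sigma^{-1}$. *How much can they improve on the banding oracle, and when can the whole improvement be realized with $p\gg n$?*

We show that the improvement can be a factor of order $k$, and that its attainability is governed by $k^2\log\kappa/n$ in the range described in the abstract. For a fixed bandwidth, any subexponential condition number is harmless. For a polynomial condition number $\kappa\ge n^6$, efficiency breaks down at $k\asymp\sqrt{n/\log n}$, although banding has vanishing error per row up to $k=o(n)$. Efficiency thresholds in terms of the dimension are known for smooth functionals of an unstructured covariance matrix (Koltchinskii, 2021). We are not aware of an earlier threshold for the banded model, or of one that depends logarithmically on the condition number.

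Section 2 writes the information bound through a reverse martingale and compares it with the banding oracle. Section 3 constructs the estimator and establishes the threshold. Section 4 evaluates the gain in examples. All proofs are in the Supplementary Materials that follow.

## 2. Application of a Martingale Decomposition to the Banding Oracle

Suppose that $X_1,\dots,X_n$ are independent copies of $Z\sim N_p(0,\Sigma)$, with $\Sigma$ positive definite. An unknown mean can be removed by Helmert's transformation, at the cost of one observation. Let $\mathbb B=\mathbb B_k$ be the space of symmetric matrices whose entries vanish for $|i-j|\ge k$, and assume $\Sigma\in\mathbb B$. Write
$$\tilde\Sigma=\frac1n\sum_{l=1}^nX_lX_l^T,\qquad R(\hat\Sigma,\Sigma)=\mathbb E\|\hat\Sigma-\Sigma\|_F^2 .$$
The banding oracle keeps the entries of $\tilde\Sigma$ with $|i-j|<k$. Its risk is $b(\Sigma)/n$, where
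$$b(\Sigma)=\sum_{|i-j|<k}(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2).\tag{2.1}$$

For positive definite $A$, equip the symmetric matrices with the inner product $\langle U,V\rangle_A=\operatorname{tr}(A^{-1}UA^{-1}V)$. Let $\Pi_A$ be the corresponding orthogonal projection onto $\mathbb B$. With $\xi=ZZ^T-\Sigma$, we have
$$\mathbb E\langle U,\xi\rangle_\Sigma\langle V,\xi\rangle_\Sigma=2\langle U,V\rangle_\Sigma .\tag{2.2}$$
The score in direction $U\in\mathbb B$ is $\langle U,\xi\rangle_\Sigma/2$, so $\Pi_\Sigma\xi$ is the efficient influence function. Define
$$r(\Sigma)=\mathbb E\|\Pi_\Sigma\xi\|_F^2 .$$
Then $r(\Sigma)/n$ is the Cramér–Rao bound on the risk of unbiased estimators in the banded model. For fixed $p$, it is also the local asymptotic minimax risk.

Let $\Sigma=LL^T$ be the Cholesky factorization. Denote the columns of $L$ by $\ell_j$, and put $\varepsilon=L^{-1}Z$. Set $S_j=\{j+1,\dots,j+k-1\}\cap\{1,\dots,p\}$, so that $\ell_j$ is supported on $\{j\}\cup S_j$. Finally, let
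$$U_j=Z-\mathbb E(Z\mid Z_{S_j^c}),\qquad T_j=\operatorname{cov}(U_j).$$
Thus $T_j$ is the error covariance when a gap of $k-1$ coordinates is interpolated from all the others.

**Theorem 1.** *For positive definite $\Sigma\in\mathbb B$, we have $\Pi_\Sigma\xi=\sum_{j=1}^p\Delta_j$, where*
$$\Delta_j=(\varepsilon_j^2-1)\ell_j\ell_j^T+\varepsilon_j(\ell_jU_j^T+U_j\ell_j^T)$$
*are reverse martingale differences. Consequently,*
$$r(\Sigma)=2\sum_{j=1}^p\left\{\|\ell_j\|^4+\|\ell_j\|^2\operatorname{tr}T_j+\ell_j^TT_j\ell_j\right\}.\tag{2.3}$$

This representation is a rearrangement of the classical clique–separator formula behind the dual estimator (Kauermann, 1996; Lauritzen, 1996). We use it because its summands are orthogonal. It shows that the bound is small when gaps are easy to interpolate.

**Theorem 2.** *For positive definite $\Sigma\in\mathbb B$,*
$$r(\Sigma)\le b(\Sigma)\le(4k-3)\,r(\Sigma).$$
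*If $p\ge3k-3$, then $b(\Sigma)=r(\Sigma)$ if and only if $\Sigma$ is diagonal. For each $k\ge2$, there are Toeplitz matrices in $\mathbb B$ with $b(\Sigma)/r(\Sigma)\to k+1/4$ as $p\to\infty$.*

A selector that finds the true bandwidth therefore reproduces an estimator that can be far from efficient.

## 3. Application to Efficient Estimation in High Dimensions

We keep the Gaussian model of Section 2 and consider the parameter space
$$\mathcal G(k,\kappa)=\left\{\Sigma\in\mathbb B_k:\ 0<\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma),\ \ \lambda_{\max}(\Sigma)\le M_0\frac{\operatorname{tr}\Sigma}{p}\right\},\tag{3.4}$$
where $M_0\ge1$ is fixed. For unit variances, the last condition is the usual bound $\lambda_{\max}(\Sigma)\le M_0$. Define
$$\mathcal E_n=\inf_{\hat\Sigma}\ \sup_{\Sigma\in\mathcal G(k,\kappa)}\frac{nR(\hat\Sigma,\Sigma)}{r(\Sigma)},\qquad \nu=\frac{k^2\log(e\kappa)}{n},$$
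where the infimum is over all estimators. Below, $c$, $C$ and $n_0$ denote positive constants that depend at most on $M_0$.

To construct an estimator, cut $\{1,\dots,p\}$ into consecutive windows of length $w$, the last possibly shorter. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, with sample covariance matrices $\tilde\Sigma^{(1)}$ and $\tilde\Sigma^{(2)}$. On the diagonal block of each window $I$, put
$$(\hat\Sigma_{k,w})_I=\frac{n_1}{n}\,\Pi_{\tilde\Sigma_I^{(2)}}\big(\tilde\Sigma_I^{(1)}\big)+\frac{n_2}{n}\,\Pi_{\tilde\Sigma_I^{(1)}}\big(\tilde\Sigma_I^{(2)}\big).\tag{3.5}$$
The remaining entries in the band are copied from $\tilde\Sigma$, and those outside it are zero. Each term in (3.5) is a generalized least squares step as in Anderson (1973), and the two halves exchange roles as in Schick (1986). The choice $w=1$ gives banding.

**Theorem 3.** *Let $n\ge100$ and $1\le w\le n/4$. For every $p$ and every positive definite $\Sigma\in\mathbb B_k$ with condition number at most $\kappa$, the estimator $\hat\Sigma_{k,w}$ is unbiased and*
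$$nR(\hat\Sigma_{k,w},\Sigma)\le\Big(1+\frac{Cw}{n}\Big)\Big\{r(\Sigma)+8\big(\lceil p/w\rceil-1\big)k^2\lambda_{\max}^2(\Sigma)\log(e\kappa)\Big\}.\tag{3.6}$$
*Moreover, a choice of $w$ depending only on $n,k,\kappa$ gives*
$$\sup_{\Sigma\in\mathcal G(k,\kappa)}\frac{nR(\hat\Sigma_{k,w},\Sigma)}{r(\Sigma)}\le1+C\min(\sqrt\nu+\nu,\ k).\tag{3.7}$$

The proof does not use decay of the entries of $\Sigma^{-1}$, which can be very slow in this class. Instead, it bounds the loss at each cut through the mutual information between the two sides. That information is at most $\frac12(k-1)\log\kappa$.

The unknown $k$ and $\kappa$ can be handled by sample splitting, in the manner of Bickel and Levina (2008). Set aside $\lceil\sqrt n\rceil$ observations. From the remaining $n'$, compute $\hat\Sigma_{k',w}$ for all $k'\le n$ and $w\le n'/4$. Let $\check\Sigma$ be the candidate closest in Frobenius norm to the sample covariance matrix of the reserved observations.

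**Theorem 4.** *If $p\ge n\ge n_0$ and $k\le n$, then*
$$\sup_{\Sigma\in\mathcal G(k,\kappa)}\frac{nR(\check\Sigma,\Sigma)}{r(\Sigma)}\le\big\{1+C\min(\sqrt\nu+\nu,\ k)\big\}\big\{1+Cn^{-1/4}\sqrt{\log n}\big\}.$$

No lower bound on the nonzero covariances is required. The next theorem shows that the dependence on $\nu$ cannot be avoided by any other method.

**Theorem 5.** *Let $M_0\ge50$, $n\ge n_0$, $3\le k\le n$, $p\ge8n$ and $\kappa\ge n^6$. Then*
$$\mathcal E_n\ge1-Cn^{-1/3}+c\min(\nu,k).$$

The matrices in the proof satisfy nearly exact linear relations, each involving more than $n$ coordinates. These relations make gaps easy to interpolate, so $r(\Sigma)$ is small. However, $n$ observations are too few to learn them.

Theorems 3 and 5 together give the threshold.

**Theorem 6.** *Under the conditions of Theorem 5,*
$$\mathcal E_n\asymp1+\min\Big(\frac{k^2\log\kappa}{n},\ k\Big).$$
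*Along any sequence satisfying these conditions with $n\to\infty$,*
$$\mathcal E_n\to1\quad\text{if and only if}\quad k^2\log\kappa=o(n).$$

In this range, once $\log\kappa$ reaches the order $n/k$, no estimator improves on the worst-case inefficiency of banding by more than a constant factor. The obstruction requires high dimension. If $p=o(n)$, then (3.6) with $w=p$ gives efficiency for every $\kappa$.

Some lower bound on $\kappa$ is needed in the converse. For $k\le p$, formula (2.3) gives $r(\Sigma)\ge kp\lambda_{\min}^2(\Sigma)$. Hence for bounded $\kappa$, (3.6) gives efficiency whenever $k=o(n)$. We have not optimized the exponent $6$, and we make no claim about the converse for $k=2$.

## 4. Numerical Properties

We evaluate the limit of $b(\Sigma)/r(\Sigma)$ as $p\to\infty$ in two stationary models. The values come from (2.1) and (2.3), not from simulation.

- **Model 1.** $\sigma_{ij}=I(i=j)+\frac14I(|i-j|\le4)$, the banded model of Li, Xue and Zou (2018), with $k=5$.
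- **Model 2.** $Z_i=g_i-\theta g_{i-k+1}$, where the $g_i$ are independent standard normal variables, $k\ge2$ and $0\le\theta\le1$.

In Model 1, the nonzero part of $\ell_j$ tends to the invertible moving average coefficients
$$(\theta_0,\dots,\theta_4)\approx(1.050,\ 0.135,\ 0.172,\ 0.207,\ 0.238).$$
Let $\Theta$ be the lower triangular Toeplitz matrix with first column $(\theta_0,\dots,\theta_3)$, and let $\Gamma$ be the covariance matrix of four consecutive coordinates. By (S.1) below and time reversal, the nonzero block of $T_j$ tends to $\Theta\Theta^T+\Theta^T\Theta-\Gamma$ away from the ends. This gives $r/p\approx13.87$, against $b/p\to16.125$. Even in this well-conditioned model, the oracle's risk is about 16% above the bound.

In Model 2, the proof of Theorem 2 gives
$$\lim_{p\to\infty}\frac{b(\Sigma)}{r(\Sigma)}=\frac{k(1+\theta^2)^2+\theta^2}{1+3\theta^2+(k-1)(1-\theta^4)}.\tag{4.8}$$

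Table 1: Risk of the banding oracle relative to the information bound in Model 2.

| | $\theta=0.5$ | $\theta=0.8$ | $\theta=0.9$ | $\theta=1$ |
|---|---|---|---|---|
| $k=2$ | 1.26 | 1.71 | 1.95 | 2.25 |
| $k=5$ | 1.47 | 2.67 | 3.58 | 5.25 |
| $k=13$ | 1.58 | 3.56 | 5.74 | 13.25 |

The condition number is $O(p^2)$ even at $\theta=1$. For fixed $k$, Theorem 4 therefore shows that $\check\Sigma$ realizes these gains asymptotically when $p\ge n$ and $\log p=o(n)$. This is the regime in which Li, Xue and Zou (2018) study SURE.

## Supplementary Materials

For matrices, $\|\cdot\|$ denotes the operator norm and $\preceq$ the Loewner order.

### S1. Proof of Theorem 1

Let
$$P_j=\mathbb E(Z\mid Z_{\le j})=\sum_{i\le j}\ell_i\varepsilon_i,\qquad F_j=\mathbb E(Z\mid Z_{\ge j+k}).$$
The vectors $Z_{\le j}$ and $Z_{\ge j+k}$ are independent. Hence
$$U_j=Z-P_j-F_j,\qquad T_j=\operatorname{cov}(Z\mid Z_{\ge j+k})-\operatorname{cov}(P_j).\tag{S.1}$$
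Expanding $Z=\sum_j\ell_j\varepsilon_j$ and using $\sum_{i>j}\ell_i\varepsilon_i=U_j+F_j$ gives
$$\xi=\sum_j\Delta_j+\sum_j\varepsilon_j(\ell_jF_j^T+F_j\ell_j^T).$$
Each $\Delta_j$ lies in $\mathbb B$, because $U_j$ is supported on $S_j$.

The vector $\Sigma^{-1}\ell_j$ is the $j$th column of $L^{-T}$, so it is supported on indices at most $j$. The vector $F_j$ is a combination of the columns of $\Sigma$ with indices at least $j+k$, so $\Sigma^{-1}F_j$ is supported on those indices. Thus, for $V\in\mathbb B$,
$$\langle\ell_jF_j^T+F_j\ell_j^T,V\rangle_\Sigma=2(\Sigma^{-1}\ell_j)^TV(\Sigma^{-1}F_j)=0.$$
This proves $\Pi_\Sigma\xi=\sum_j\Delta_j$.

Since $L$ is banded, $Z_{\ge j+k}$ depends only on $\varepsilon_{>j}$, and so does $U_j$. Therefore $\Delta_j$ is a function of $\varepsilon_{\ge j}$ with $\mathbb E(\Delta_j\mid\varepsilon_{>j})=0$. Its two terms are uncorrelated, and $\mathbb E\|\Delta_j\|_F^2$ is the $j$th term of (2.3). ∎

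### S2. Proof of Theorem 2

By (2.2), $\Pi_\Sigma\xi$ and $\xi-\Pi_\Sigma\xi$ are uncorrelated. Hence, for any linear map $D$ on symmetric matrices,
$$D|_{\mathbb B}=0\quad\Longrightarrow\quad D\xi\text{ and }\Pi_\Sigma\xi\text{ are uncorrelated}.\tag{S.2}$$
Take $D$ to be the banding map minus $\Pi_\Sigma$. Then $b=r+\mathbb E\|D\xi\|_F^2$. So $b\ge r$, with equality exactly when $\Pi_\Sigma$ is the banding map. That is the case if $\Sigma$ is diagonal.

Conversely, equality forces the in-band entries of $\xi$ to be uncorrelated with its off-band entries. Suppose $\sigma_{ij}\ne0$ for some $i<j$. If $l=j+k-1\le p$, then $(j,l)$ is in the band, $(i,l)$ is not, and
$$\operatorname{cov}(Z_jZ_l,Z_iZ_l)=\sigma_{ij}\sigma_{ll}\ne0 .$$
Otherwise $p\ge3k-3$ implies $i\ge k$, and $l=i-k+1$ gives the same contradiction.

For the upper bound, substitute $\sigma_{ii}=\sum_aL_{ia}^2$ into (2.1):
$$b\le2\sum_{|i-j|<k}\sigma_{ii}\sigma_{jj}\le2\sum_{|a-a'|\le2k-2}\|\ell_a\|^2\|\ell_{a'}\|^2\le2(4k-3)\sum_a\|\ell_a\|^4\le(4k-3)r.$$

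Finally, Model 2 consists of $k-1$ independent interleaved moving averages of order one. Away from the ends, the two nonzero entries of $\ell_j$ tend to $(1,-\theta)$. The set $S_j$ contains one coordinate of each sequence. By Kolmogorov's interpolation formula, the nonzero block of $T_j$ tends to $(1-\theta^2)I_{k-1}$, including when $\theta=1$. The terms of (2.3) are bounded, so
$$r/p\to2\{1+3\theta^2+(k-1)(1-\theta^4)\},\qquad b/p\to2k(1+\theta^2)^2+2\theta^2.$$
This is (4.8), which equals $k+1/4$ at $\theta=1$. ∎

### S3. Proof of Theorem 3

Write $M=\lambda_{\max}(\Sigma)$. The first lemma bounds the information lost at one cut.

**Lemma 1.** *If $I=\{1,\dots,w\}$ and $I'=\{w+1,\dots,p\}$, then*
$$r(\Sigma_I)+r(\Sigma_{I'})\le r(\Sigma)+4k^2M^2+8k^2M^2\log\kappa .$$

*Proof.* It suffices to show that
$$r(\Sigma_I)\le\mathbb E\|(\Pi_\Sigma\xi)_{I\times I}\|_F^2+2k^2M^2+4k^2M^2\log\kappa.\tag{S.3}$$
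Indeed, reversing the order of the coordinates gives the same bound for $I'$, and the two blocks are disjoint.

Apply (2.3) to $\Sigma_I$, and denote its interpolation matrices by $T_j^I$. We have $\|\ell_j\|^2\le M$ and $\|T_j^I\|\le M$. The terms with $j>w-k+1$ therefore total at most $(k-1)\cdot2(k+1)M^2\le2k^2M^2$.

For $j\le w-k+1$, the column $\ell_j$ is the same for $\Sigma_I$ as for $\Sigma$, and $\Delta_j$ is supported on $I\times I$. The martingale property gives
$$\mathbb E\|(\Pi_\Sigma\xi)_{I\times I}\|_F^2\ge\sum_{j\le w-k+1}\mathbb E\|\Delta_j\|_F^2 .$$
By (S.1), the nonzero block of $T_j^I-T_j$ is $G_j-G_j'\succeq0$, where
$$G_j=\operatorname{cov}(Z_{S_j}\mid Z_{[j+k,w]}),\qquad G_j'=\operatorname{cov}(Z_{S_j}\mid Z_{[j+k,p]}).$$
So the $j$th term for $\Sigma_I$ exceeds $\mathbb E\|\Delta_j\|_F^2$ by at most $4M\operatorname{tr}(G_j-G_j')$. Since $1-x\le-\log x$,
$$\operatorname{tr}(G_j-G_j')\le M\operatorname{tr}\big(I_{k-1}-G_j^{-1/2}G_j'G_j^{-1/2}\big)\le M\log\frac{\det G_j}{\det G_j'} .$$

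Define $\varphi(w+1)=0$ and, for $a\le w$,
$$\varphi(a)=\log\frac{\det\operatorname{cov}(Z_{[a,w]})}{\det\operatorname{cov}(Z_{[a,w]}\mid Z_{I'})}.$$
The Schur determinant formula gives $\log(\det G_j/\det G_j')=\varphi(j+1)-\varphi(j+k)$. Both matrices defining $\varphi(a)$ have spectrum in $[\lambda_{\min}(\Sigma),M]$. Their difference is positive semidefinite, and it has rank at most $k-1$ because $\Sigma_{II'}$ does. Thus $0\le\varphi(a)\le(k-1)\log\kappa$. Telescoping yields
$$\sum_{j\le w-k+1}\operatorname{tr}(G_j-G_j')\le M(k-1)^2\log\kappa,$$
and (S.3) follows. ∎

The second lemma treats one window. Its bound does not involve $\kappa$.

**Lemma 2.** *For each window $I$, the estimator (3.5) is unbiased, and its risk is at most $(1+Cw/n)\,r(\Sigma_I)/n$.*

*Proof.* We drop the subscript $I$. We may suppose that the window has length $w\ge2$, since length one is trivial.

We begin with a Kantorovich-type comparison. Fix a positive definite $A$, and let $\chi$ be the square of the condition number of $\Sigma^{-1/2}A\Sigma^{-1/2}$. Work in the inner product $\langle\cdot,\cdot\rangle_\Sigma$. Then $\langle U,V\rangle_A=\langle U,GV\rangle_\Sigma$ for a positive operator $G$ with condition number at most $\chi$. In block form on $\mathbb B\oplus\mathbb B^\perp$,
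$$D_A:=\Pi_A-\Pi_\Sigma=G_{11}^{-1}G_{12}(\mathrm{id}-\Pi_\Sigma).$$
The norm of $G_{12}$ is at most half the spread of the spectrum of $G$, so $\|D_A\|\le(\chi-1)/2$. By (2.2), the covariance operator of $D_A\xi$ is $2D_AD_A^*\preceq2\|D_A\|^2\Pi_\Sigma$, while that of $\Pi_\Sigma\xi$ is $2\Pi_\Sigma$. Hence
$$\mathbb E\|D_A\xi\|_F^2\le\tfrac14(\chi-1)^2\,r(\Sigma).\tag{S.4}$$

For $A=\tilde\Sigma^{(a)}$ we have $\chi=(s_1/s_w)^4$, where $s_1$ and $s_w$ are the extreme singular values of an $n_a\times w$ standard Gaussian matrix. We use two known bounds.

- Each of the events $s_1>\sqrt{n_a}+\sqrt w+x$ and $s_w<\sqrt{n_a}-\sqrt w-x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- If $h=n_a-w+1\ge5$, then $P(s_w^{-1}\ge e\sqrt{n_a}\,x/h)\le x^{-h}$ for $x\ge1$ (Halko et al., 2011, Proposition 10.4).

Here $h\ge\max(26,n/4)$. It follows that
$$\mathbb E(s_1-s_w)^6\le Cw^3,\qquad \mathbb Es_1^{18}\le Cn^9,\qquad \mathbb Es_w^{-24}\le Cn^{-12}.$$
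Since $\chi-1\le4(s_1-s_w)s_1^3s_w^{-4}$, Hölder's inequality gives $\mathbb E(\chi-1)^2\le Cw/n$.

Every $\Pi_A$ fixes $\Sigma$. The error of (3.5) is therefore
$$\Pi_\Sigma(\tilde\Sigma-\Sigma)+\frac{n_1}{n}D_{\tilde\Sigma^{(2)}}(\tilde\Sigma^{(1)}-\Sigma)+\frac{n_2}{n}D_{\tilde\Sigma^{(1)}}(\tilde\Sigma^{(2)}-\Sigma).$$
Given the second half of the sample, the middle term has mean zero, and by (S.2) it is uncorrelated with $\Pi_\Sigma(\tilde\Sigma^{(1)}-\Sigma)$. It is thus orthogonal to the first term, and the same holds for the last term. The first term has mean squared norm $r(\Sigma)/n$. By (S.4), each of the others has mean squared norm at most $Cw\,r(\Sigma)/n^2$. ∎

Now apply Lemma 1 successively at the $\lceil p/w\rceil-1$ cuts. Principal submatrices inherit the bounds $M$ and $\kappa$. At most $k(k-1)$ entries of the band cross each cut, and each has variance at most $2M^2/n$. Together with Lemma 2, this proves (3.6).

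On $\mathcal G(k,\kappa)$, formula (2.3) and $\sum_j\|\ell_j\|^2=\operatorname{tr}\Sigma$ give
$$r(\Sigma)\ge2(\operatorname{tr}\Sigma)^2/p\ge2pM^2/M_0^2.\tag{S.5}$$
The risk ratio is therefore at most $(1+Cw/n)(1+4M_0^2n\nu/w)$. The choice $w=\lfloor n\min(\sqrt\nu,1/4)\rfloor$ bounds it by $1+C(\sqrt\nu+\nu)$. The choice $w=1$ bounds it by $4k-3$, by Theorem 2. This proves (3.7). ∎

### S4. Proof of Theorem 4

Let $\tilde\Sigma^{\rm val}$ be the covariance matrix of the $v=\lceil\sqrt n\rceil$ reserved observations. Let $\hat\Sigma_0$ be the candidate given by (3.7) for sample size $n'$. Put
$$W=\max_U|\operatorname{tr}\{U(\tilde\Sigma^{\rm val}-\Sigma)\}|,$$
where $U$ runs over the nonzero differences between a candidate and $\hat\Sigma_0$, scaled to have unit Frobenius norm. The definition of $\check\Sigma$ gives
$$\|\check\Sigma-\Sigma\|_F^2\le\|\hat\Sigma_0-\Sigma\|_F^2+2W\|\check\Sigma-\hat\Sigma_0\|_F .$$
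By the triangle inequality, $\|\check\Sigma-\Sigma\|_F\le\|\hat\Sigma_0-\Sigma\|_F+2W$.

Condition on the other $n'$ observations. Each trace is then an average of $v$ independent centered Gaussian quadratic forms, with $\|\Sigma^{1/2}U\Sigma^{1/2}\|_F\le M$. By Bernstein's inequality, its absolute value exceeds $CM(\sqrt{x/v}+x/v)$ with probability at most $2e^{-x}$. There are at most $n^2$ candidates, so $\mathbb EW^2\le CM^2\log n/\sqrt n$.

By (S.5) and $p\ge n$, we have $M^2\le Cr(\Sigma)/n$. Minkowski's inequality and $n/n'\le1+Cn^{-1/2}$ finish the proof. ∎

### S5. Proof of Theorem 5

**Step 1: the family.** Put
$$d=k-1,\qquad d_1=\lfloor d/2\rfloor,\qquad d_2=d-d_1,\qquad m=\lceil2n/d_2\rceil+1 .$$
Then $(m-1)d_2\ge2n$, $m\le4n$, $md\le8n$ and $d_1d_2\ge2d^2/9$. Also put
$$s=\min\Big(1,\frac{\log\kappa}{24m}\Big),\qquad\theta=e^{-s},\qquad\eta=\sqrt{\frac{ds}{n}}\le1,\qquad\delta=\frac{10}{\kappa},\qquad\gamma=n^{-1/3}.$$

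Divide the coordinates into $q=\lfloor p/(md)\rfloor\ge p/(2md)$ segments of length $md$ and a remainder. We define a random vector $x$ that vanishes on the remainder and is independent across segments. On one segment it equals $(y_1,u_1,\dots,y_m,u_m)$, where
$$y_t=g_t-\theta g_{t-1}+A_th_{t-1}\in\mathbb R^{d_1},\qquad u_t=h_t-\theta h_{t-1}\in\mathbb R^{d_2}.\tag{S.6}$$
Here $g_t=0$ and $h_t=0$ for $t\in\{0,m\}$, and $A_1=0$. The other coordinates of $g$ and $h$ are independent centered Gaussian variables. Denote them by $f_j$, where $j$ is the position of the matching coordinate of $(y_t,u_t)$.

The parameters, chosen separately in each segment, are the variances $v_j=\operatorname{var}(f_j)\in[1-\gamma,1+\gamma]$ and the matrices $A_2,\dots,A_m$, with $\|A_t\|\le\eta$. The total numbers of variances and of matrix entries are
$$N_0=q(m-1)d\ge p/4,\qquad N_1=q(m-1)d_1d_2\ge2dN_0/9 .$$

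Write $x=Bf$, and let $Z=x+\sqrt\delta\,\zeta$ with $\zeta\sim N_p(0,I_p)$ independent of $f$. Then
$$\Sigma=\sum_jv_j\beta_j\beta_j^T+\delta I_p,$$
where $\beta_j$ is a column of $B$. This column has entry $1$ at position $j$ and $-\theta$ at position $j+d$. Any other nonzero entries lie between these positions and form a column of some $A_t$. Hence $\Sigma\in\mathbb B_k$, $\|\beta_j\|^2\le1+\theta^2+\eta^2$ and $\|B\|\le3$. For large $n$, we have $\delta I_p\preceq\Sigma\preceq10I_p$ and $\operatorname{tr}\Sigma\ge p/5$. Thus $\Sigma\in\mathcal G(k,\kappa)$.

**Step 2: the information bound is small throughout the family.** We claim that
$$r(\Sigma)\le2N_0(1+\theta^2)^2(1+C\gamma+C\eta^2).\tag{S.7}$$
On each segment, (S.6) implies
$$\sum_{t=1}^m\theta^{m-t}u_t=0,\qquad h_t=\sum_{i\le t}\theta^{t-i}u_i,\qquad\sum_{t=1}^m\theta^{m-t}(y_t-A_th_{t-1})=0 .$$
Let $S$ consist of at most $d$ consecutive indices, so that it meets each residue class modulo $d$ at most once. We can recover $x_S$ from $x_{S^c}$ as follows. The first relation gives the missing coordinates of $u$, the second gives $h$, and the third gives the missing coordinates of $y$.

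These operations define a linear map $K$ with $x_S=Kx_{S^c}$. For an arbitrary input of norm one, the Cauchy–Schwarz inequality bounds the successive outputs by
$$\|u_S\|\le\sqrt m\,\theta^{-m},\qquad\|h\|\le m\|u\|\le2m^{3/2}\theta^{-m},\qquad\|y_S\|\le\sqrt m\,\theta^{-m}(1+\|h\|)\le3m^2\theta^{-2m}.$$
Thus $\|K\|^2\le10m^4\theta^{-4m}$. We have $Z_S-KZ_{S^c}=\sqrt\delta(\zeta_S-K\zeta_{S^c})$ and $\theta^{-4m}\le\kappa^{1/6}$. Therefore
$$\operatorname{tr}\operatorname{cov}(Z_S\mid Z_{S^c})\le11\,d\,\delta\,m^4\theta^{-4m}\le Cn^4\kappa^{-5/6}\le C/n.\tag{S.8}$$
In particular, $\operatorname{tr}T_j\le C/n$ for every $j$.

Next we bound the Cholesky columns. Since $\Sigma$ is block diagonal, the matrices $\ell_j\ell_j^T$ for the last $d$ indices $S$ of a segment sum to $\operatorname{cov}(Z_S\mid Z_{S^c})$. These columns satisfy $\|\ell_j\|^2\le C/n$ by (S.8). On the remainder, $\|\ell_j\|^2=\delta$.

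Every other index $j$ carries a variable $f_j$. Solving (S.6) forward gives $\|h\|\le m\|u\|$ and $\|g\|\le m(\|y\|+\|h\|)$. So the first $(m-1)d$ rows of $B$ on a segment form a unit lower triangular matrix whose inverse has norm at most $3m^2$. Applying row $j$ of this inverse to $Z$ shows that $Z_j$, minus a linear function of $Z_{<j}$, equals $f_j$ plus a linear function of $\zeta$ with variance at most $9\delta m^4\le C/n^2$. Since $f_j$ is independent of $(Z_{<j},\zeta)$,
$$Z_j-\mathbb E(Z_j\mid Z_{<j})=f_j+\omega_j,$$
where $\omega_j$ is independent of $f_j$ and $\operatorname{var}(\omega_j)\le C/n^2$. Consequently,
$$\|\ell_j\|=\frac{\|v_j\beta_j+\operatorname{cov}(Z,\omega_j)\|}{\{v_j+\operatorname{var}(\omega_j)\}^{1/2}}\le\sqrt{v_j}\,\|\beta_j\|+C/n .$$
Substituting these bounds into (2.3), and using $p\le4N_0$, proves (S.7).

**Step 3: a prior.** We use the multivariate van Trees inequality (Gill and Levit, 1995) in the following form. Let a parameter $\alpha$ of a regular Gaussian model have a compactly supported Lipschitz prior density, with finite information matrix $J_\pi$. Let $J$ be the Fisher information of the data, averaged over the prior. Then, for any fixed orthogonal projection $V$ and any estimator $\hat\alpha$,
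$$\mathbb E\|\hat\alpha-\alpha\|^2\ge\frac{(\operatorname{tr}V)^2}{\operatorname{tr}(VJV)+\operatorname{tr}J_\pi}.\tag{S.9}$$

We take all the $v_j$ and $A_t$ to be independent. Each $v_j$ has density $\gamma^{-1}\cos^2\{\pi(v-1)/(2\gamma)\}$ on $[1-\gamma,1+\gamma]$, whose information is $\pi^2/\gamma^2$. Each $A_t$ has density proportional to $\psi^2$, where
$$\psi(A)=(1-\|A\|/\eta)_+\sqrt{\phi(A)}$$
and $\phi$ is the density of a $d_1\times d_2$ matrix with independent $N(0,\eta^2/(16d))$ entries.

A standard Gaussian $d_1\times d_2$ matrix has expected norm at most $\sqrt{d_1}+\sqrt{d_2}$. So $\mathbb E_\phi\|A\|\le\eta/2$, and Jensen's inequality gives $\int\psi^2\ge1/4$. The operator norm is 1-Lipschitz in Frobenius norm, so
$$\int\|\nabla\psi\|_F^2\le(2+8d_1d_2d)/\eta^2.$$
The trace of the information for one matrix is $4\int\|\nabla\psi\|_F^2/\int\psi^2$. For all the $A_t$ together, it follows that
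$$\operatorname{tr}J_\pi\le160N_1d/\eta^2=160N_1n/s.\tag{S.10}$$

We now bound the Bayes risk on two disjoint sets of entries. For each set we may reveal additional variables, since this can only lower the Bayes risk.

**Step 4: the entries with $|i-j|\in\{0,d\}$.** Reveal all the $A_t$, and the vectors $f$ and $\zeta$ of every observation. The $v_j$ are then independent a posteriori. The restriction of $\beta_j\beta_j^T$ to these entries has squared Frobenius norm at least $(1+\theta^2)^2$. The Fisher information for $v_j$ is $n/(2v_j^2)$. By the scalar case of (S.9), and since $\gamma^{-2}=n\gamma$, the Bayes risk on these entries is at least
$$\frac{N_0(1+\theta^2)^2}{n/\{2(1-\gamma)^2\}+\pi^2/\gamma^2}\ge\frac{2N_0(1+\theta^2)^2}{n}(1-C\gamma).\tag{S.11}$$

**Step 5: the entries with $0<|i-j|<d$.** These include the blocks
$$\operatorname{cov}(y_t,u_{t-1})=A_t\operatorname{cov}(h_{t-1}),\qquad 2\le t\le m .$$
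This time, reveal all the $v_j$, the vectors $h$ of every observation, and the noise $\zeta$ outside the $y$-coordinates. These variables are independent of the $A_t$. Since $\operatorname{cov}(h_{t-1})$ is now known, the Bayes risk on these entries is at least $(1-\gamma)^2$ times the Bayes risk for the $A_t$.

Fix a segment and one of the $d_1$ coordinates of $y$. Collect the corresponding rows of $A_2,\dots,A_m$ in $\alpha=(\alpha_2,\dots,\alpha_m)\in\mathbb R^{(m-1)d_2}$. Given the revealed variables, observation $l$ supplies a vector with distribution
$$N_m\big(H_l\alpha,\ Q\Lambda Q^T+\delta I_m\big).$$
Here $(H_l\alpha)_1=0$ and $(H_l\alpha)_t=\alpha_t^Th_{l,t-1}$ for $t\ge2$. The matrix $Q$ is $m\times(m-1)$ and bidiagonal, with $1$ on the diagonal and $-\theta$ below it. The matrix $\Lambda$ is diagonal, with entries at least $1/2$. These vectors are conditionally independent across observations, coordinates and segments, and they are all the data that involve the $A_t$.

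Let the unit vector $a$ span the kernel of $Q^T$. Then
$$(Q\Lambda Q^T+\delta I_m)^{-1}\preceq2(QQ^T)^++\delta^{-1}aa^T .$$
Although $\delta^{-1}$ is large, the second term contributes information in only $n$ directions. Let $V_0$ be the orthogonal projection onto
$$\{\alpha:\ a^TH_l\alpha=0\ \text{ for }1\le l\le n\}.$$
Its rank is at least $(m-1)d_2-n\ge(m-1)d_2/2$. The Fisher information $J_0$ for $\alpha$ satisfies
$$\operatorname{tr}(V_0J_0V_0)\le2\sum_{l=1}^n\operatorname{tr}\{(QQ^T)^+H_lH_l^T\}.$$
The matrix $H_lH_l^T$ is diagonal, with entries $\|h_{l,t-1}\|^2$ whose means are at most $2d_2$. If $Q_0$ consists of the first $m-1$ rows of $Q$, then
$$\operatorname{tr}(QQ^T)^+=\operatorname{tr}(Q^TQ)^{-1}\le\|Q_0^{-1}\|_F^2\le\frac{m-1}{1-\theta^2}\le\frac{2(m-1)}{s}.$$

Let $V$ and $J$ be the direct sums of the $V_0$ and the $J_0$ over all coordinates and segments. We have shown that $\operatorname{tr}V\ge N_1/2$ and $\mathbb E\operatorname{tr}(VJV)\le8N_1n/s$. Apply (S.9) conditionally on the revealed variables, and then use (S.10) and Jensen's inequality. The Bayes risk for the $A_t$ is at least
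$$\frac{(N_1/2)^2}{168N_1n/s}\ge\frac{cN_0\,ds}{n}.\tag{S.12}$$

**Step 6: conclusion.** Adding the bounds from Steps 4 and 5 and dividing by (S.7) gives
$$\mathcal E_n\ge\frac{1-C\gamma+c\,ds}{1+C\gamma+C\,ds/n}=1+\frac{(c-C/n)\,ds-2C\gamma}{1+C\gamma+C\,ds/n}.$$
The denominator lies between $1$ and an absolute constant, because $ds\le n$. For $n\ge n_0$, the right side is therefore at least $1-C\gamma+c\,ds$, with new constants. Finally, $md\le8n$ gives
$$ds\ge\min\Big(d,\ \frac{d^2\log\kappa}{192n}\Big)\ge c\min(k,\nu).$$
This proves the theorem. ∎
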